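# The gain from randomization in strategy-proof voting over intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with single-peaked preferences over intervals report their peaks, and one interval is chosen. Yu (2026) identifies the deterministic strategy-proof voting schemes as the leftright schemes. We measure how far randomization can improve on them. For $n\ge4$ agents, we construct a random voting scheme that is ex post efficient, anonymous, and strategy-proof. For large $n$, there is a correlated prior over utilities in $[0,1]$ under which its expected egalitarian welfare exceeds a positive constant, while every leftright scheme obtains $O(1/n)$. Under a second prior, it gains a factor of order $\sqrt n$ in utilitarian welfare. Among random voting schemes with the three properties, the order $n$ is the largest possible for any prior and any nonnegative welfare criterion. The order $\sqrt n$ is the largest possible utilitarian gain when all peaks contain a fixed alternative, as they do in our examples.

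**Keywords:** Random voting scheme; Interval; Single-peakedness; Strategy-proofness; Ex post efficiency.

**JEL Classification:** D71

## 1 Introduction

An organizer must fix the start and the end of an event. Each participant reports an ideal schedule and has single-peaked preferences over schedules in the sense of Barberà, Gul, and Stacchetti (1993). Yu (2026) shows that the strategy-proof ways of aggregating these reports are the leftright schemes. Adding efficiency and anonymity leaves only the median when the number $n$ of agents is odd, and nothing when it is even. We ask how much better the organizer can do with lotteries.

When a single point is chosen, she can do no better. Ehlers, Peters, and Storcken (2002) extend the characterization of Moulin (1980) to lotteries. Peters, Roy, Sen, and Storcken (2014) prove that, on a finite line, every peak-only strategy-proof random rule is a mixture of deterministic ones; see also Pycia and Ünver (2015). A mixture never has higher expected welfare than its best component.

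For intervals, the gain grows without bound, and we determine its order. A leftright scheme computes the start from the reported starts and the end from the reported ends. Neither computation sees how the two lists are paired. Yet the pairing may reveal which duration everyone would accept. A random scheme can use the pairing to adjust the duration, while leaving the distribution of each endpoint untouched.

We first characterize the ex post efficient and strategy-proof random voting schemes by a function of two coalitions (Theorem 1). We use it to construct an anonymous one, the *jury scheme*. Under suitable correlated priors, the jury scheme beats every leftright scheme by a factor of order $n$ in egalitarian welfare, and of order $\sqrt n$ in utilitarian welfare (Theorem 2). The competing leftright schemes may be tailored to the prior, and need be neither efficient nor anonymous.

We then show that no ex post efficient, anonymous, and strategy-proof random voting scheme gains more than $32n$ for any nonnegative welfare criterion. For nonnegative utilities and peaks containing a fixed alternative, none gains more than $4\sqrt n$ in utilitarian welfare (Theorem 3).

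The closest work on random rules is by Chatterji and Zeng (2019, 2027). The later paper characterizes the unanimous strategy-proof rules on a grid that satisfy an invariance axiom, under which joint probabilities are determined by marginal ones. These rules join one-dimensional lotteries through a generalized copula. Our example depends on violating invariance. Our contribution is the size of the resulting gain and its compatibility with efficiency and anonymity, rather than the bare existence of rules that are not mixtures.

Several ideas are borrowed. Lemma 1 is Yu's quadrant test for efficiency, which he traces to Block (2010). Lemma 3 resembles the marginal decomposability of Roy, Sadhukhan, and Sen (2019). The gap we exploit is that between the local correlations of Bell (1964) and the no-signalling correlations of Popescu and Rohrlich (1994). Chambers, Masatlioglu, and Turansick (2024) study a similar gap in stochastic choice. Lemma 6 uses the Fourier method of Esseen (1966), and Lemma 7 adapts the random monotone functions of Talagrand (1996).

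Section 2 sets out the model. Section 3 gives the characterization and the jury scheme. Section 4 bounds the gain from both sides, and Section 5 concludes.

## 2 The model

Let $A=[A^-,A^+]$ be a compact interval of length $|A|>0$. Let $\mathcal I$ be the set of its closed subintervals $V=[V^-,V^+]$, including singletons. The set $B(X,Y)$ consists of the $V\in\mathcal I$ such that $V^-$ lies weakly between $X^-$ and $Y^-$, and $V^+$ lies weakly between $X^+$ and $Y^+$. Write $\|V-X\|=|V^--X^-|+|V^+-X^+|$.

The set of agents is $N=\{1,\dots,n\}$. A *utility with peak $X$* is a continuous $u:\mathcal I\to[0,1]$ such that $u(Z)>u(Y)$ whenever $Z\in B(X,Y)$ and $Z\ne Y$. A *weak utility* is defined in the same way with $\ge$ in place of $>$. If $v$ is a weak utility with peak $X$ and $0<\varepsilon<1$, then
$$u(V)=(1-\varepsilon)v(V)+\varepsilon\Big(1-\frac{\|V-X\|}{2|A|}\Big)\tag{1}$$
is a utility with peak $X$, and $|u-v|\le\varepsilon$.

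### 2.1 Random voting schemes

A *random voting scheme* $\varphi$ assigns a Borel probability measure $\varphi(X)$ on $\mathcal I$ to each peak profile $X\in\mathcal I^N$. It is *deterministic* if each $\varphi(X)$ is concentrated on one interval $C(X)$. Strategy-proofness is understood as in Gibbard (1977).

**Strategy-proofness.** For all $X$, $i$, $Y_i$, and all utilities $u$ with peak $X_i$, we have $\int u\,d\varphi(X)\ge\int u\,d\varphi(Y_i,X_{-i})$.

**Anonymity.** Permuting the peaks does not change $\varphi(X)$.

**Ex post efficiency.** For every $X$, each interval in the support of $\varphi(X)$ is Pareto optimal for every utility profile with peaks $X$.

By Yu (2026, Theorem 1), the deterministic strategy-proof schemes are exactly the *leftright schemes*
$$C^\pm(X)=\min_{S\subseteq N}\max\big(\{X_i^\pm:i\in S\}\cup\{D_S^\pm\}\big),\qquad D_S\in\mathcal I .$$
We use this result only to name the class.

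A *prior* is a finitely supported distribution over utility profiles. The *egalitarian welfare* of $V$ is $\min_i u_i(V)$, and its *utilitarian welfare* is $\sum_i u_i(V)$. Expected welfare is taken over both the prior and the lottery.

### 2.2 Two lemmata

The four *closed quadrants* at $V$ are the sets $\{Y\in\mathcal I:\pm(Y^--V^-)\ge0,\ \pm(Y^+-V^+)\ge0\}$, with the two signs chosen independently. Open quadrants use strict inequalities.

**Lemma 1.** *(a) If each closed quadrant at $V$ contains a peak, then $V$ is Pareto optimal. (b) If some closed quadrant at $V$ contains no peak and the opposite open quadrant is nonempty, then $V$ is Pareto dominated for some utilities with these peaks.*

*Proof.* (a) Given $Y\ne V$, take a peak $X_i$ in a closed quadrant opposite to one containing $Y$. Then $V\in B(X_i,Y)$, so agent $i$ strictly prefers $V$.

(b) Take $Y$ in the opposite open quadrant. Then $V\notin B(X_i,Y)$ for all $i$. Let $v_i$ be one minus a small multiple of the $\|\cdot\|$-distance to the rectangle spanned by $X_i$ and $Y$. This is a weak utility with peak $X_i$, and $v_i(Y)>v_i(V)$. Apply (1) with small $\varepsilon$. ∎

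Write $X^-=(X_i^-)_{i\in N}$ and $X^+=(X_i^+)_{i\in N}$.

**Lemma 2.** *Let $g\le h$ be functions $A^N\to A$ built from coordinates and constants by finitely many minima and maxima. Then $C(X)=[g(X^-),h(X^+)]$ is a deterministic strategy-proof scheme.*

*Proof.* The outcome is feasible because $g(X^-)\le g(X^+)\le h(X^+)$. With the other arguments fixed, each of $g,h$ has the form $x\mapsto\max\{c,\min\{x,d\}\}$, since this class is closed under minima and maxima. Such a function sends $x$ to the nearest point of its range. Hence $C(X)\in B(X_i,C(Y_i,X_{-i}))$ for all $Y_i$. ∎

Order statistics are among the functions allowed in Lemma 2.

## 3 Efficient and strategy-proof random voting schemes

### 3.1 Strategy-proofness and separability

For real $\alpha,\beta$, let $S_X(\alpha)=\{i:X_i^-\ge\alpha\}$ and $T_X(\beta)=\{i:X_i^+\le\beta\}$.

**Lemma 3.** *Let $\varphi$ be strategy-proof, and fix $\alpha,\beta\in A$. Then $\varphi(X)\{V^-\ge\alpha,\ V^+\le\beta\}$ depends on $X$ only through $S_X(\alpha)$ and $T_X(\beta)$.*

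*Proof.* Let $H_1$ be $\{V^-\ge\alpha\}$ or its complement, and let $H_2$ be $\{V^+\le\beta\}$ or its complement. Suppose $X_i,Y_i\in H_1\cap H_2$. Using linear ramps and their products, the indicators of $H_1$, $H_2$, and $H_1\cap H_2$ are pointwise limits of weak utilities with peak $X_i$. The same holds for peak $Y_i$.

By (1), bounded convergence, and strategy-proofness in both directions, $\varphi(X)$ and $\varphi(Y_i,X_{-i})$ agree on these three sets. They therefore agree on all four cells cut out by $H_1$ and $H_2$. Now change the reports one at a time. ∎

Taking $\beta=A^+$ or $\alpha=A^-$ gives *separability*: the distribution of $V^-$ depends only on $X^-$, and that of $V^+$ only on $X^+$. Yu (2026) proves the deterministic case.

### 3.2 The kernel schemes

A *kernel* is a function $q:2^N\times2^N\to\mathbb R$ with the following properties.

- **(K1)** $q(N,N)=1$, and $q(S,T)=0$ whenever $S\cap T=\varnothing$.
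- **(K2)** $q(S',T')-q(S,T')-q(S',T)+q(S,T)\ge0$ whenever $S\subseteq S'$ and $T\subseteq T'$.

A pair $(S,T)$ partitions $N$ into the *blocks* $S\cap T$, $S\setminus T$, $T\setminus S$, and $N\setminus(S\cup T)$. Their respective *masses* are
$$q(S,T),\quad q(S,N)-q(S,T),\quad q(N,T)-q(S,T),\quad 1-q(S,N)-q(N,T)+q(S,T).$$
A kernel is *central* if every empty block has mass zero.

Given $X$, order the agents as $i_1,\dots,i_n$ so that their left endpoints satisfy $l_1\ge\dots\ge l_n$. Order them as $j_1,\dots,j_n$ so that their right endpoints satisfy $r_1\le\dots\le r_n$. Put $S_s=\{i_1,\dots,i_s\}$ and $T_t=\{j_1,\dots,j_t\}$, with $S_0=T_0=\varnothing$. The *kernel scheme* $\varphi_q$ puts weight
$$w_X(s,t)=q(S_s,T_t)-q(S_{s-1},T_t)-q(S_s,T_{t-1})+q(S_{s-1},T_{t-1})$$
on the pair $(l_s,r_t)$. These weights are nonnegative and sum to one. Telescoping gives
$$\varphi_q(X)\{V^-\ge\alpha,\ V^+\le\beta\}=q(S_X(\alpha),T_X(\beta)),\tag{2}$$
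so tie-breaking is irrelevant. The right side vanishes for $\alpha>\beta$ by (K1). Thus only feasible intervals receive positive weight.

**Theorem 1.** *A random voting scheme is ex post efficient and strategy-proof if and only if it is $\varphi_q$ for a central kernel $q$. It is also anonymous if and only if $q(S,T)$ depends only on $|S|$, $|T|$, and $|S\cap T|$.*

*Proof.* We show that $\varphi_q$ is strategy-proof. Let agent $i$ have peak $[x,y]$ and report $[x',y']$. At least one of $[x,y']$ and $[x',y]$ is feasible, since otherwise $x'>y\ge x>y'\ge x'$. So it suffices to show that correcting one endpoint, from one feasible report to another, never hurts her. By symmetry, consider the left endpoint.

Fix $t$, and put $d(S)=q(S,T_t)-q(S,T_{t-1})$. This is nondecreasing in $S$ by (K2). Let $\alpha_0<\dots<\alpha_k$ list $A^-$ and all left endpoints at most $r_t$ in either profile. Put $u_h=u([\alpha_h,r_t])$. At either profile $X$, the weights $w_X(\cdot,t)$ contribute
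$$u_0\,d(N)+\sum_{h=1}^k(u_h-u_{h-1})\,d(S_X(\alpha_h))$$
to her expected utility.

Case 1: $\alpha_h\le x$. Then $u_h\ge u_{h-1}$, and reporting $x$ puts $i$ in $S_X(\alpha_h)$.

Case 2: $\alpha_h>x$. Then $x$ is on the list, so $\alpha_{h-1}\ge x$ and $u_h\le u_{h-1}$. Reporting $x$ keeps $i$ out of $S_X(\alpha_h)$.

In both cases the true endpoint maximizes the term, which proves strategy-proofness.

We show that $\varphi_q$ is ex post efficient when $q$ is central. Take $V$ in the support and a closed quadrant at $V$. Choose $\alpha$ equal to or slightly above $V^-$, and $\beta$ equal to or slightly below $V^+$. We can do this so that, on the finite grid of reported endpoints, the quadrant coincides with one of the four cells cut out by $\alpha$ and $\beta$. That cell has positive probability. By (2) and centrality, it contains a peak. Lemma 1(a) applies.

Conversely, let $\varphi$ be ex post efficient and strategy-proof.

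*Step 1: only reported endpoints are chosen.* Suppose first that all peaks are singletons, and let $V$ be in the support. If $V^-<V^+$, no peak contains $V$, contradicting Lemma 1(b). So $V=[l,l]$.

Suppose $V$ is not a peak. If $l$ is interior to $A$, apply Lemma 1(b) to the quadrant $\{Y\subseteq V\}$. If $l=A^-$, apply it to $\{Y^-\le l,\ Y^+\le l\}$, and argue symmetrically if $l=A^+$. Each case gives a contradiction. By separability, at every profile $V^-$ is a reported left endpoint and $V^+$ is a reported right endpoint.

*Step 2: the kernel.* Call $W=[\alpha,\beta]\in\mathcal I$ *admissible* for $(S,T)$ if $\alpha>A^-$ unless $S=N$, and $\beta<A^+$ unless $T=N$. Every $W$ is admissible for $(S_X(\alpha),T_X(\beta))$.

For $o\in A$, define a profile $X^o$ as follows. Left endpoints are $o$ on $S$ and $A^-$ elsewhere. Right endpoints are $o$ on $T$ and $A^+$ elsewhere. If $W$ is admissible and contains $o$, then $X^o$ produces the pair $(S,T)$ at $W$. By Step 1,
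$$\varphi(X^o)\{V\subseteq W\}=\varphi(X^o)\{[o,o]\}.$$
So the probability in Lemma 3 is the same for any two admissible intervals that intersect. The convex hull of two admissible intervals is admissible. The probability therefore has a single value $q(S,T)$.

Taking $W=A$ gives $q(N,N)=1$. If $S\cap T=\varnothing$ and $o$ is interior, then $[o,o]$ is not a peak of $X^o$, and Lemma 1(b) gives $q(S,T)=0$. Thus (K1) holds, and $\varphi$ satisfies (2) for all $\alpha,\beta\in A$.

*Step 3: (K2) and centrality.* Fix interior points $\alpha'<\alpha<\beta<\beta'$. Given $S\subseteq S'$ and $T\subseteq T'$, choose a profile that produces $S,S',T,T'$ at $\alpha,\alpha',\beta,\beta'$, respectively. The expression in (K2) is the probability of $\{\alpha'\le V^-<\alpha,\ \beta<V^+\le\beta'\}$. Hence $q$ is a kernel, and $\varphi=\varphi_q$ by (2).

Let $X(S,T)$ have left endpoints $\alpha$ on $S$ and $\alpha'$ elsewhere, and right endpoints $\beta$ on $T$ and $\beta'$ elsewhere. The four masses are the probabilities of the four corners of $\{\alpha',\alpha\}\times\{\beta,\beta'\}$. Each block consists of the agents whose peak is the corresponding corner. If a block is empty, the outward closed quadrant at its corner contains no peak. Its mass is then zero by Lemma 1(b).

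Finally, by (2), anonymity means that $q$ is invariant under permutations of $N$. This is the stated condition. ∎

### 3.3 The jury scheme

Write $a_+=\max\{a,0\}$, and define
$$z(S,T)=|S|+|T|+|S\cap T|-n,\qquad \tau(S,T)=\frac{z(S,T)_+}{2n},\qquad \delta(S,T)=\frac{|S\cap T|}{n}.$$
The kernel $\delta$ gives the uniform random dictatorship. Under $\tau$, the chance of landing inside an interval $W$ is the share of peaks inside $W$, less half the share that extend beyond both of its ends, truncated at zero.

**Lemma 4.** *The function $\tau$ is a kernel. It agrees with $\delta$ whenever $S$ or $T$ is $\varnothing$ or $N$.*

*Proof.* The agreement and (K1) are immediate. Let $z_{00},z_{10},z_{01},z_{11}$ be the values of $z$ at $(S,T),(S',T),(S,T'),(S',T')$. Then $z_{00}\le z_{10},z_{01}$ and $z_{11}\ge z_{10}+z_{01}-z_{00}$. Since $a\mapsto a_+$ is nondecreasing and convex, (K2) follows. ∎

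We use $\tau$ only when four sampled agents guarantee that efficiency is not at risk. Let $n\ge4$, and fix a *jury* $J\subseteq N$ with $|J|=4$. Define
$$\bar S=\begin{cases}\varnothing,&|S\cap J|\le1,\\ S,&|S\cap J|=2,\\ N,&|S\cap J|\ge3.\end{cases}$$
Say that $(S,T)$ *splits* $J$ if each of its blocks contains one juror. Put
$$q_J(S,T)=\begin{cases}\tau(S,T),&\text{if $(S,T)$ splits $J$},\\ \delta(\bar S,\bar T),&\text{otherwise.}\end{cases}$$
Let $q^*$ be the average of $q_J$ over all juries. The *jury scheme* is $\varphi^*=\varphi_{q^*}$.

**Lemma 5.** *Each $q_J$ is a central kernel. Hence the jury scheme is ex post efficient, anonymous, and strategy-proof.*

*Proof.* The map $S\mapsto\bar S$ preserves inclusion and commutes with complementation. Suppose a block of $(S,T)$ is empty. Then the same block of $(\bar S,\bar T)$ is empty, and $(S,T)$ does not split $J$. The four masses are the sizes of the blocks of $(\bar S,\bar T)$, divided by $n$. This proves centrality and, with $q_J(N,N)=1$, also (K1).

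For (K2), take $S\subseteq S'$ and $T\subseteq T'$. If $S$ and $S'$ each contain exactly two jurors, they contain the same two, and likewise for $T,T'$. Among the four pairs in (K2), consider those in which both coalitions contain exactly two jurors. Either all of these split $J$ or none does, so one choice $\kappa\in\{\tau,\delta\}$ applies to all of them.

In every other pair, one barred coalition is $\varnothing$ or $N$, where $\tau=\delta$. Thus $q_J$ equals $\kappa$ evaluated at the barred coalitions on all four pairs. So (K2) is inherited from $\kappa$.

The average $q^*$ is a central kernel that is invariant under permutations. Apply Theorem 1. ∎

**Example 1.** For $n=4$, the jury scheme is not a mixture of leftright schemes.

Let $S=\{1,2\}$, $T=\{1,3\}$, and $T'=\{2,4\}$, and use the profiles of Step 3 above. At $X(T,T)$ only $[\alpha,\beta]$ and $[\alpha',\beta']$ can occur. At $X(T,T')$ only $[\alpha,\beta']$ and $[\alpha',\beta]$ can occur. By separability, almost every component of a mixture would choose the right endpoint $\beta$ for exactly one of $T,T'$. This would give $q^*(S,T)+q^*(S,T')=q^*(S,N)=1/2$. In fact the sum is $1/8+1/8$.

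## 4 The gain from randomization

### 4.1 What separate endpoints cannot learn

Draw $\rho\in[-\frac12,\frac12]$ with density $30(\frac14-\rho^2)^2$. Given $\rho$, draw $m$ independent pairs $(\xi_i,\eta_i)\in\{-1,1\}^2$, each value having probability $(1+\rho\xi_i\eta_i)/4$. Put $Z=\sum_i\xi_i\eta_i$.

**Lemma 6.** *There is an absolute constant $c$ with the following property. Let $g(\xi),h(\eta)$ be real functions, let $x(\xi),y(\eta)$ take values in $[0,1]$, and let $0\le\gamma\le8m$. Then, for all $d\ge4$,*
$$\Pr\big(|Z+g(\xi)+h(\eta)+\gamma\,x(\xi)y(\eta)|\le d\big)\le cd/m .$$

*Proof.* All implied constants below are absolute. Let $F(\xi),G(\eta)$ be complex functions of modulus at most one, and let $0\le\omega\le\frac14$. Then
$$H(\rho):=\mathbb E[FGe^{\mathrm i\omega Z}\mid\rho]=2^{-m}F^{\mathsf T}M^{\otimes m}G,$$
where $M$ is the $2\times2$ matrix with entries $\frac12(1+\rho ab)e^{\mathrm i\omega ab}$ for $a,b\in\{-1,1\}$. This is a polynomial in $\rho$.

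For every complex $\rho$, the orthogonal vectors $(1,1)$ and $(1,-1)$ are eigenvectors of $M$. The eigenvalues are
$$\lambda_1=\cos\omega+\mathrm i\rho\sin\omega,\qquad \lambda_2=\rho\cos\omega+\mathrm i\sin\omega .$$
Hence $|H(\rho)|\le\max\{|\lambda_1|,|\lambda_2|\}^m$. On the semicircle $\rho=\frac12e^{\mathrm i\theta}$, $0\le\theta\le\pi$, we have
$$|\lambda_1|^2=\cos^2\omega+\tfrac14\sin^2\omega-\sin\theta\sin\omega\cos\omega\le1-\tfrac12\omega\sin\theta .$$
The same bound holds for $|\lambda_2|^2\le\frac9{16}$. Also $|\frac14-\rho^2|=\frac12\sin\theta$ there. Moving the integral over $\rho$ to this semicircle gives
$$\big|\mathbb E[FGe^{\mathrm i\omega Z}]\big|\le\frac{30}{8}\int_0^\pi\sin^2\theta\;e^{-m\omega\sin\theta/4}\,d\theta=O\big((1+m\omega)^{-3}\big).\tag{3}$$

Let $Y=Z+g+h+\gamma xy$. Use the identity
$$e^{\mathrm i\omega\gamma xy}=1+\mathrm i\omega\gamma\int_0^1\mathbf 1[v\le x]\;y\,e^{\mathrm i\omega\gamma vy}\,dv .$$
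For each $v$, the integrand is a function of $\xi$ times a function of $\eta$, each of modulus at most one. So (3) and complex conjugation give $|\mathbb Ee^{\mathrm i\omega Y}|=O((1+m|\omega|)^{-2})$ for $|\omega|\le\frac14$. Finally,
$$d\int_{-1/d}^{1/d}(1-d|\omega|)e^{\mathrm i\omega Y}d\omega=\Big(\frac{\sin(Y/2d)}{Y/2d}\Big)^2\ge\tfrac12\mathbf 1[|Y|\le d].$$
Taking expectations gives $\Pr(|Y|\le d)=O(d/m)$. ∎

### 4.2 The lower bounds

**Theorem 2.** *There are constants $c_1,c_2>0$ such that the following holds for all sufficiently large $n$.*

*(a) Under some prior, the jury scheme has expected egalitarian welfare at least $c_1$, and every leftright scheme has at most $c_2/n$.*

*(b) Under some prior, the jury scheme has expected utilitarian welfare at least $c_1$, and every leftright scheme has at most $c_2/\sqrt n$.*

*Under both priors, every peak contains the midpoint of $A$.*

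*Proof.* Rescale so that $A=[-n,n]$, and write $\langle x,y\rangle=[-x,y]$. The duration of this interval is $x+y$. Put $\operatorname{cl}(a)=\min\{1,a_+\}$. We specify weak utilities $v_i$, and convert them to utilities by (1) with $\varepsilon=n^{-2}$. This changes either welfare by at most $1/n$.

*The peaks.* There are $m$ *signal agents* and $k=n-m$ *markers*, where $n/3\le m\le n/2$. The markers have fixed peaks $\langle x,y\rangle$ with $x,y\in\{1,\dots,K\}$, for some $K<n$. Draw $(\xi,\eta)$ as in Section 4.1. Signal agent $i$ has peak
$$\Big\langle \tfrac n2(1-\xi_i),\ \tfrac n2(1-\eta_i)\Big\rangle .$$
By separability, each leftright scheme selects $\langle g(\xi),h(\eta)\rangle$ for some functions $g,h$.

For integers $0\le x,y\le K$, abbreviate $z(S_X(-x),T_X(y))$ to $z(x,y)$. A signal agent contributes $2$ to it if $\xi_i=\eta_i=1$, contributes $-1$ if $\xi_i=\eta_i=-1$, and contributes $0$ otherwise. Their total contribution is
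$$\zeta=\tfrac14\Big(m+3\sum_i\xi_i+3\sum_i\eta_i+Z\Big).\tag{4}$$

Let $E$ be the event that the number of signal agents of each of the four types is within $m/40$ of its mean given $\rho$. Hoeffding's inequality gives $\Pr(E)\ge1-8e^{-m/800}$. These means, and the mean of $\zeta$ given $\rho$, lie in $[m/8,3m/8]$. So on $E$ every type has at least $m/10$ agents, and $m/20\le\zeta\le9m/20$. In particular, $1\le\zeta\le k/2$.

Consider a jury with one signal agent of each type. It is split by $(S_X(-x),T_X(y))$ for all $0\le x,y\le K$. On $E$, such juries make up a fraction at least $c_0=24/30^4$ of all juries. All reported endpoints are integers. By (2), on $E$ and for $1\le x,y\le K$,
$$\varphi^*(X)\{\langle x,y\rangle\}\ge\frac{c_0}{2n}\,\Delta(x,y),\tag{5}$$
where
$$\Delta(x,y)=z(x,y)_+-z(x-1,y)_+-z(x,y-1)_++z(x-1,y-1)_+ .$$

*Part (a).* Let $m=\lfloor n/2\rfloor$ and $K=k$. The markers have peaks $\langle j,k+1-j\rangle$ for $j=1,\dots,k$. Then $z(x,y)=\zeta+x+y-k$ whenever $x+y\le k$. Put $D=k+1-\zeta$, and assign the weak utilities
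$$v_i(\langle x,y\rangle)=\begin{cases}\operatorname{cl}(D+1-|x|-|y|),&X_i=\langle0,0\rangle,\\ \operatorname{cl}(x+y-D+1),&X_i=A,\\ 1,&\text{otherwise.}\end{cases}$$

On $E$, there are $k-\zeta\ge n/4$ pairs of positive integers with $x+y=D$. Each has $\Delta(x,y)=1$ and $\min_iv_i=1$. By (5), the jury scheme selects one of them with probability at least $c_0/8$.

On $E$, the first two kinds of agents are both present. Hence $\min_iv_i(\langle x,y\rangle)>0$ requires $|x+y-D|<1$. For a leftright scheme, (4) turns this into
$$|Z+g_1(\xi)+h_1(\eta)|<4$$
for some functions $g_1,h_1$. By Lemma 6, this has probability $O(1/n)$. Adding $1-\Pr(E)$ and the perturbation error proves (a).

*Part (b).* Let $K=\lceil\sqrt{n/2}\,\rceil$ and $k=K^2$. Place one marker at each point of $\{1,\dots,K\}^2$. Then
$$z(x,y)=\zeta+Kx+Ky+xy-k .$$
Let $\Gamma$ be the set of these points with $z(x-1,y-1)<0<z(x,y)$. Give each marker with peak in $\Gamma$ the weak utility $v_i(V)=\operatorname{cl}(1-2\|V-X_i\|)$. Give every other agent $v_i=0$.

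On $E$, the sum of $\Delta$ over all $k$ points telescopes to $(\zeta+2k)-2\zeta=2k-\zeta$. Outside $\Gamma$, the value of $\Delta$ is $0$ or $1$. So its sum over $\Gamma$ is at least $k-\zeta\ge n/4$. By (5), the jury scheme selects a point of $\Gamma$ with probability at least $c_0/8$. At such a point, $\sum_iv_i=1$.

Now take a leftright scheme. Let $x(\xi)$ and $y(\eta)$ be elements of $\{1,\dots,K\}$ nearest to $g(\xi)$ and $h(\eta)$. At its outcome, $\sum_iv_i$ is at most one, and is zero unless $(x(\xi),y(\eta))\in\Gamma$. On $\Gamma$,
$$0<z(x,y)<z(x,y)-z(x-1,y-1)=2K+x+y-1<4K .$$
By (4), positive welfare therefore requires
$$\Big|Z+g_2(\xi)+h_2(\eta)+4k\,\frac{x(\xi)}K\,\frac{y(\eta)}K\Big|<16K$$
for some functions $g_2,h_2$. Since $4k\le8m$, Lemma 6 bounds the probability of this by $O(K/m)=O(1/\sqrt n)$. This proves (b). ∎

### 4.3 The upper bounds

To imitate a kernel scheme, one would like to choose the endpoints $l_s$ and $r_t$ by rank. The obstacle is that $l_s>r_t$ may hold at other profiles. The next lemma restores feasibility at a controlled cost.

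**Lemma 7.** *Fix $s,t\in\{1,\dots,n\}$ and $1\le a\le\min\{s,t\}$ with $b:=n-s-t+a\ge0$. Some lottery over finitely many leftright schemes has the following property. At every profile with $|S_s\cap T_t|=a$, it selects $[l_s,r_t]$ with probability at least $a/(15(a+b))$.*

*Proof.* Put $y=e^{1/(a+b)}-1$ and $\mu(M)=e^{-1}(1+y)^{a-s}y^{|M|}$. Include each nonempty $M\subseteq N$ in a family $\mathcal F$, independently, with probability $1-e^{-\mu(M)}$. Let
$$f_{\mathcal F}(x)=\max_{M\in\mathcal F}\min_{i\in M}x_i,$$
with value $A^-$ if $\mathcal F$ is empty. By Lemma 2, the scheme
$$C(X)=\big[\min\{l_s,f_{\mathcal F}(X^-)\},\ \max\{r_t,f_{\mathcal F}(X^+)\}\big]$$
is strategy-proof.

Call a nonempty $M$ *good* if it lies in $S_s$ and meets $T_t$. Call it *bad* if it misses $T_t$. If $\mathcal F$ contains a good set and no bad set, then $f_{\mathcal F}(X^-)\ge l_s$ and $f_{\mathcal F}(X^+)\le r_t$. In that case $C(X)=[l_s,r_t]$.

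We have $|S_s\setminus T_t|=s-a$ and $|N\setminus T_t|=s-a+b$. By the binomial theorem, the bad sets have total $\mu$-weight at most $e^{-1}e^{b/(a+b)}\le1$. The good sets have total weight
$$\sigma=\frac{e^{a/(a+b)}-1}{e}\in\Big[\frac{a}{e(a+b)},\,1\Big].$$
The two classes are disjoint. So the success probability is at least $(1-e^{-\sigma})/e\ge\sigma/(2e)$. Since $2e^2<15$, the claim follows. ∎

**Theorem 3.** *Let $\varphi$ be an ex post efficient, anonymous, and strategy-proof random voting scheme.*

*(a) There is a lottery $\psi$ over finitely many leftright schemes such that $\varphi(X)\{V\}\le32n\,\psi(X)\{V\}$ for all $X$ and $V$.*

*(b) For each $o\in A$, there is such a lottery $\psi'$ with $\int u_i\,d\varphi(X)\le4\sqrt n\int u_i\,d\psi'(X)$ whenever all peaks in $X$ contain $o$ and $u_i$ is a utility with peak $X_i$.*

*Proof.* By Theorem 1, $\varphi=\varphi_q$ for a kernel that depends only on $|S|$, $|T|$, and $|S\cap T|$. The marginals $p_s=\sum_tw_X(s,t)$ and $p'_t=\sum_sw_X(s,t)$ are therefore independent of $X$.

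*Part (a).* We construct a measure on leftright schemes with total mass at most $32n$. At every $X$, it will assign mass at least $w_X(s,t)$ to schemes selecting $[l_s,r_t]$, using separate parts of the measure for different pairs $(s,t)$. Normalizing it gives $\psi$. Consider a pair with $w_X(s,t)>0$.

Case 1: $i_s\in T_t$. For all $i$ and $t$, give mass $p'_t$ to the scheme $[X_i^-,\max\{X_i^+,r_t\}]$, which is strategy-proof by Lemma 2. The scheme indexed by $(i_s,t)$ selects $[l_s,r_t]$, and its mass is at least $w_X(s,t)$. The total mass used is $n$.

Case 2: $i_s\notin T_t$ and $j_t\in S_s$. Symmetrically, give mass $p_s$ to each scheme $[\min\{X_j^-,l_s\},X_j^+]$. The total mass used is again $n$.

Case 3: $i_s\notin T_t$ and $j_t\notin S_s$. All four pairs of coalitions defining $w_X(s,t)$ have the same intersection. Let $a$ be its size, which is positive by (K1). Then $w_X(s,t)$ is a number $w(s,t,a)$ that does not otherwise depend on $X$, and $(s,t)$ belongs to
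$$R_a=\{(s,t):s,t>a,\ s+t-a\le n\}.$$
For each $a\ge1$ and $(s,t)\in R_a$, give mass $15\,w(s,t,a)(a+b)/a$ to the lottery of Lemma 7. This covers $w_X(s,t)$. It remains to bound the mass used.

Fix $a$. Consider the chains $S_s,T_t$ generated by the two orders
$$1,2,\dots,n\qquad\text{and}\qquad 1,\dots,a,\ n,n-1,\dots,a+1 .$$
They satisfy $|S_s\cap T_t|=a$ whenever $s,t\ge a$ and $s+t-a\le n$. Their weights are nonnegative, sum to one, and equal $w(s,t,a)$ on $R_a$. Hence $\sum_{R_a}w(s,t,a)\le1$.

For $a\le k\le n$, put $S=S_k$ and $T=T_{n+a-k}$, so that $|S\cap T|=a$. By (K1) and (K2),
$$\begin{aligned}\sum_{\substack{(s,t)\in R_a\\ s\le k,\ t\le n+a-k}}w(s,t,a)&\le q(S,T)=q(S,T)-q(S\setminus T,T)\\&\le q(S,N)-q(S\setminus T,N)=\sum_{j=k-a+1}^{k}p_j .\end{aligned}$$
Sum over $k$. On the left, each $(s,t)\in R_a$ is counted $n+a-t-s+1=b+1$ times. On the right, each $p_j$ is counted at most $a$ times. Thus $\sum_{R_a}b\,w(s,t,a)\le a$.

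Each $a$ therefore uses mass at most $15(1+1)=30$. The three cases together use at most $32n$.

*Part (b).* With probability $\frac12$, let $\psi'$ choose a uniformly random dictator. Otherwise, draw $s\sim p$ and $t\sim p'$ independently, and use the scheme $[\min\{l_s,o\},\max\{r_t,o\}]$. When all peaks contain $o$, the latter lottery is the product of the two endpoint distributions of $\varphi(X)$.

Let $U=\{V:u_i(V)>\lambda\}$, and suppose $\kappa:=\varphi(X)(U)>0$. For a left endpoint $l$, let $F(l)$ be the $\varphi(X)$-probability that $V^-$ lies weakly between $X_i^-$ and $l$. Define $G(r)$ similarly for right endpoints.

On each side of $X_i^-$, the left endpoints with $F<\kappa/4$ have total probability less than $\kappa/4$. The same holds for right endpoints and $G$. Together these four exceptional sets have probability less than $\kappa$. So some $V$ in $U$ and in the support satisfies $F(V^-)\ge\kappa/4$ and $G(V^+)\ge\kappa/4$.

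The set $B(X_i,V)$ lies in $U$ and has product probability at least $\kappa^2/16$. Also $X_i\in U$, so the random dictatorship selects from $U$ with probability at least $1/n$. Hence
$$\psi'(X)(U)\ge\frac12\Big(\frac{\kappa^2}{16}+\frac1n\Big)\ge\frac{\kappa}{4\sqrt n}.$$
Integrating over $\lambda\in[0,1]$ proves (b). ∎

Fix a prior and any nonnegative welfare criterion. By part (a), some component of $\psi$ obtains at least a fraction $1/(32n)$ of the expected welfare of $\varphi$. By part (b), if all peaks contain $o$, some component of $\psi'$ obtains at least a fraction $1/(4\sqrt n)$ of its expected utilitarian welfare. These bounds match Theorem 2 up to constant factors.

## 5 Concluding remarks

Among ex post efficient, anonymous, and strategy-proof random voting schemes, the largest egalitarian gain over the best leftright scheme is $\Theta(n)$. When all peaks contain a fixed alternative, the largest utilitarian gain is $\Theta(\sqrt n)$. One scheme attains both orders, for odd and even $n$ alike.

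### 5.1 Copulas

The only property of leftright schemes used in Theorem 2 is separability. Its bounds thus hold for every lottery over separable maps. This includes joining two one-dimensional random rules by a fixed copula in the statistical sense, since each endpoint is then a quantile of its own marginal. The jury scheme escapes because its kernel depends on $|S\cap T|$, which neither marginal reveals.

### 5.2 Priors and constants

Both priors are correlated across agents. Relabeling the agents uniformly at random makes them symmetric without affecting the bounds. Utilities lie in $[0,1]$ but need not span that range, and many agents in our examples are nearly indifferent. The constant $c_1$ given by the proof is small, so Theorem 2 is a statement about growth rates. We do not determine the gain under independent priors or normalized utilities.

### 5.3 Peaks without a common alternative

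Theorem 3(a) places no restriction on peaks, whereas Theorem 3(b) does. For arbitrary peaks, the random dictatorship gives each agent her peak with probability at least $1/n$. The largest utilitarian gain over all priors is therefore at least of order $\sqrt n$ and at most $n$. Its exact order remains open.
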